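# The Price of Convexity in Absent Multiple Kernel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Absent multiple kernel learning (AMKL) measures the margin of each sample on its observed channels. Its convex formulation handles non-separable data through the hinge loss. This paper determines how much that step can lose. Suppose that the kernels are bounded by one and that some classifier has sample-based margin above $\rho$ on all but a fraction $\eta$ of the distribution. With complete data, minimizing the expected hinge loss gives error $O(\eta/\rho)$. We prove that if the channels are absent independently of each other and of the data, with any fixed probability in $(0,1)$, then for fixed $\rho$ and $\eta\to0$ the worst-case error is

$$\eta\,\exp\sqrt{2\,\big(\ln(1/\rho)+O(1)\big)\ln(1/\eta)}.$$

The ratio to $\eta$ exceeds every power of $\ln(1/\eta)$, and the lower bound holds for every nonnegative, nonincreasing, calibrated convex loss. If absences may depend on each other and $\rho<1/6$, all these losses can have constant error for arbitrarily small $\eta$. Finally, under independent absence with known parameters, a randomized cascade of $O(\ln(1/\eta))$ convex programs attains expected error $O(\eta\ln(1/\eta)/\rho)$ in polynomial time.

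**Index Terms**—absent data learning, multiple kernel learning, sample-based margin, convex surrogate loss, lower bound

## 1 Introduction

Multiple kernel learning (MKL) builds a classifier from several channels of information, each described by a kernel. In applications, a sample often lacks some of its channels. Extending an idea of Chechik et al. [2], Liu et al. [1] proposed to divide the score of each sample by the weight that the classifier places on its observed channels, and to maximize the resulting sample-based margin. They developed two iterative algorithms and a convex one, C-AMKL. The last performed best overall in their experiments with randomly absent channels.

The generalization bound in [1] compares the error of a classifier with its own unnormalized empirical margin error. It leaves open whether the convex program finds an accurate classifier when one with a good sample-based margin exists. For complete data the answer is known [3], [4]. If a fraction $\eta$ of the distribution violates the margin $\rho$, the hinge loss gives error $O(\eta/\rho)$, and no convex loss improves this by more than a constant factor.

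This paper answers the question for absent channels. The contributions are as follows, with definitions in Section 3.1.

- Under independent absence at any fixed missing ratio, we construct a distribution on which every admissible convex loss has error at least $\eta\exp\big((1-o(1))\sqrt{2\ln(1/\rho)\ln(1/\eta)}\big)$, for fixed $\rho$ and $\eta\to0$. This applies to the convex program of C-AMKL in the large-sample limit.
- We prove an upper bound for Lipschitz admissible losses under independent absence. It matches the lower bound up to an additive constant in $\ln(1/\rho)$, and depends on neither the number of channels nor their missing ratios.
- We show that independence between channels cannot be dropped. For $\rho<1/6$ and any $\eta>0$, the error can be at least $1/24$ even though the absence pattern is independent of the data.
- For independent absence with known parameters, we give a polynomial-time algorithm with expected error $O(\eta\ln(1/\eta)/\rho)$. The lower bound therefore reflects the use of a single convex loss, and is not a computational barrier.

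The closest earlier results are those of Ben-David et al. [3] and Long and Servedio [4]. Ours differ in three ways. (1) Their margin has a common denominator, whereas the sample-based margin lets different samples be classified at very different scales. (2) Their approximation ratio is bounded for fixed $\rho$, whereas ours diverges as $\eta\to0$. (3) The upper bound for complete data follows by rescaling the reference classifier. Here each channel needs its own rescaling, and finding it is the main step of the proof.

## 2 Related Work

### 2.1 The Sample-based Margin and C-AMKL

A sample has $m$ channels, with feature vectors $\phi_p=\phi_p(\mathbf x^{(p)})$ in Hilbert spaces $\mathcal H_p$. It also has a label $y\in\{\pm1\}$ and a pattern $\mathbf s\in\{0,1\}^m$, where $s_p=1$ means that channel $p$ is observed. For a classifier $(\boldsymbol\omega,b)$, put

$$f=\sum_{p}s_p\langle\boldsymbol\omega_p,\phi_p\rangle+b,\qquad N=\sum_p s_p\|\boldsymbol\omega_p\|. \tag{1}$$

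The sample-based margin of [1] is $yf/N$. On $n$ training samples, the convex program of C-AMKL [1, Eq. (28)] is

$$\min_{\boldsymbol\omega,b}\ \Omega(\boldsymbol\omega)+C\sum_{i=1}^n[1-y_if_i]_+,\qquad \Omega(\boldsymbol\omega)=\inf_{\boldsymbol\gamma}\max_i\frac12\sum_p s(i,p)\frac{\|\boldsymbol\omega_p\|^2}{\gamma_p}. \tag{2}$$

Here $s(i,\cdot)$ is the pattern of sample $i$, and $\boldsymbol\gamma$ ranges over the probability simplex. We use only that $0\le\Omega(\boldsymbol\omega)\le\frac12(\sum_p\|\boldsymbol\omega_p\|)^2$. The regularizer of zero-filling MKL satisfies the same inequalities.

### 2.2 Convex Surrogate Losses

A convex loss is classification calibrated exactly when it has a negative derivative at zero [5]. Calibration alone says little about a restricted class of classifiers. Long and Servedio [6] showed how to balance groups of examples so that convex losses prefer a poor linear classifier. Our lower bounds apply this idea along a chain of channels.

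Under independent absence, the expected loss of (1) is the dropout criterion, up to scaling. Helmbold and Long [7] studied its inductive bias, and observed that a feature that never disagrees with the label drives its weight to infinity. We use such features below. Reyero Lobo et al. [8] showed that standard linear classification models can be misspecified under random absence. Neither work compares the error with a sample-based margin error.

For halfspaces with Massart noise, Diakonikolas et al. [9] overcame the limits of one convex loss by solving convex problems on successive parts of the domain. Our cascade follows that outline.

## 3 Lower Bounds for Convex AMKL

### 3.1 The Setting

Throughout, $\|\phi_p\|\le1$ and $\rho,\eta\in(0,1)$, and we write $\Lambda=\ln(1/\eta)$. The error of a classifier is $R(f)=\Pr[yf\le0]$. A distribution is **$(\rho,\eta)$-separable** if some classifier satisfies

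$$\Pr[yf\le\rho N]\le\eta .$$

It has **independent absence** if $s_1,\dots,s_m$ and $(\mathbf x,y)$ are mutually independent. We then write $\varepsilon_p=\Pr[s_p=0]\in[0,1)$ for the missing ratios, and $q_p=1-\varepsilon_p$.

A loss $\ell:\mathbb R\to[0,\infty)$ is **admissible** if it is convex, nonincreasing, and differentiable at zero with $\ell'(0)<0$. The hinge, squared hinge, logistic and exponential losses are admissible. A **$\delta$-minimizer** is a classifier of the form (1) whose risk $R_\ell(f)=\mathbb E\,\ell(yf)$ is within $\delta$ of the infimum over all such classifiers.

### 3.2 Independent Absence

**Theorem 1.** *Let $\varepsilon\in(0,1)$, let $L\ge1$ be an integer, and let $\eta\le\varepsilon^L\rho^{L(L+1)/2}$. There is a finitely supported $(\rho,\eta)$-separable distribution on $m=\lceil\ln((L+2)/\eta)/\ln(1/\varepsilon)\rceil$ two-dimensional channels, with independent absence at ratio $\varepsilon$, that has the following property. For every admissible loss there is $\delta>0$ such that every $\delta$-minimizer satisfies*

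$$\Pr[yf<0]\ \ge\ \frac{\varepsilon(1-\varepsilon)}{32(L+2)}\cdot\frac{\eta}{\rho^{L}}. \tag{3}$$

All theorems are proved in the appendix. In this construction the channels form $L$ blocks, and the reference classifier follows the first observed channel. A misleading block does it no harm when an earlier block is observed. A convex loss still responds to that block, and the mass needed to balance this response grows by about $1/\rho$ per block.

Theorem 1 applies to (2) whenever $nC\to\infty$. In particular, it applies when $C$ is selected in any way from the range $[2^{-1},2^7]$ used in [1]. Indeed, the support is finite, so almost surely every empirical frequency is within a factor $1\pm o(1)$ of its probability. For any fixed $(\boldsymbol\omega,b)$, a solution $\hat f$ of (2) therefore satisfies

$$R_{\rm hinge}(\hat f)\le(1+o(1))\Big(R_{\rm hinge}(f)+\frac{(\sum_p\|\boldsymbol\omega_p\|)^2}{2nC}\Big).$$

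Hence, almost surely, (3) holds for all large $n$. The same argument covers zero-filling MKL.

The experiments in [1] remove a uniformly random set of exactly $\mathrm{round}(\varepsilon m)$ channels. The appendix shows that (3) also holds for that protocol when $m$ is large enough.

### 3.3 Dependent Absence

If absences in different channels are correlated, the error need not tend to zero with $\eta$.

**Theorem 2.** *Let $\rho<1/6$. For every $\eta$ there is a finitely supported $(\rho,\eta)$-separable distribution on $2\lceil\log_2(1/\eta)\rceil+2$ channels, with $\mathbf s$ independent of $(\mathbf x,y)$, that has the following property. For every admissible loss there is $\delta>0$ such that every $\delta$-minimizer satisfies $\Pr[yf<0]\ge1/24$.*

## 4 Error Analysis

We next show that Theorem 1 describes the worst case under independent absence.

**Theorem 3.** *Let $K=\ln(2^{15}/\rho)$. For every $(\rho,\eta)$-separable distribution with independent absence, some classifier of the form (1) has hinge risk at most*

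$$U=\frac{201K}{\rho}\;\eta\;e^{\sqrt{2K\Lambda}}. \tag{4}$$

*Consequently, if $\ell$ is admissible and $G$-Lipschitz, every $\delta$-minimizer has $R(f)\le(GU+\delta)/(\ell(0)-\ell(1))$.*

The missing ratios in Theorem 3 may differ between channels. The proof compresses the range of the weights of the reference classifier. Capping the largest weights amounts to averaging classifiers from which the heaviest channels have been deleted. Independence limits the harm of a deletion, because those channels could have been absent anyway.

To combine the bounds, let $\mathcal E_\ell(\rho,\eta,\varepsilon)$ be the supremum of

$$\lim_{\delta\downarrow0}\ \sup\{R(f): f\text{ is a }\delta\text{-minimizer}\}$$

over all $(\rho,\eta)$-separable distributions with independent absence at ratio $\varepsilon$, on any number of channels.

**Corollary 1.** *Fix $\rho,\varepsilon\in(0,1)$ and a Lipschitz admissible loss. Then*

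$$\sqrt{\ln\frac1\rho}\ \le\ \liminf_{\eta\to0}\frac{\ln(\mathcal E_\ell/\eta)}{\sqrt{2\Lambda}}\ \le\ \limsup_{\eta\to0}\frac{\ln(\mathcal E_\ell/\eta)}{\sqrt{2\Lambda}}\ \le\ \sqrt{\ln\frac1\rho+11}.$$

*The first inequality holds for every admissible loss.*

*Proof:* Put $\kappa=\ln(1/\rho)$ and $d=\ln(1/\varepsilon)$. For small $\eta$, the integer $L=\lfloor\sqrt{2\Lambda/\kappa}-\frac12-d/\kappa\rfloor$ is positive and satisfies $\kappa L(L+1)/2+Ld\le\Lambda$. Theorem 1 then gives $\ln(\mathcal E_\ell/\eta)\ge\sqrt{2\kappa\Lambda}-O(\ln\Lambda)$. The last inequality follows from Theorem 3 and $15\ln2<11$. □

These bounds on the leading exponent are the same at missing ratios $0.01$ and $0.99$. With complete data, that exponent is zero.

## 5 The Proposed Cascade

A sequence of convex programs can do much better than one. Each stage of our algorithm takes responsibility for a constant fraction of the remaining probability mass. The rest is reweighted by an exponential function of the pattern, which preserves independent absence.

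We represent the bias by a channel $0$ that is always observed and has $\phi_0=1$. Write $f_{\boldsymbol\omega}=\sum_{p=0}^m s_p\langle\boldsymbol\omega_p,\phi_p\rangle$ and $\sigma=\rho/3$. For $\boldsymbol\mu\in[0,\infty)^{m+1}$, define

$$Z(\boldsymbol\mu)=\prod_p(\varepsilon_p+q_pe^{-\mu_p}),\qquad q_p^{\boldsymbol\mu}=\frac{q_pe^{-\mu_p}}{\varepsilon_p+q_pe^{-\mu_p}}.$$

One stage solves the convex program

$$\min_{\boldsymbol\lambda,\boldsymbol\omega}\ \mathbb E\Big[e^{-\boldsymbol\mu^\top\mathbf s}\,[\sigma\boldsymbol\lambda^\top\mathbf s-yf_{\boldsymbol\omega}]_+\Big]\quad\text{s.t.}\quad\|\boldsymbol\omega_p\|\le\lambda_p\le1\ \ \forall p,\qquad\sum_pq_p^{\boldsymbol\mu}\lambda_p=\frac14. \tag{5}$$

**Algorithm 1** Cascade AMKL

1. **Input:** $\rho$, $\eta$, $\{\varepsilon_p\}$ and i.i.d. samples.
2. **Output:** a list of pairs $(\boldsymbol\lambda,\boldsymbol\omega)$.
3. Initialize $\boldsymbol\mu=\mathbf 0$.
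4. **while** $Z(\boldsymbol\mu)>2\eta$ **do**
5. &emsp;Solve (5) by averaged projected stochastic subgradient descent on $\lceil36(m+1)^2/\eta^2\rceil$ fresh samples.
6. &emsp;Append $(\boldsymbol\lambda,\boldsymbol\omega)$ to the list, and set $\boldsymbol\mu\leftarrow\boldsymbol\mu+\boldsymbol\lambda$.
7. **end while**

A test sample passes through the list in order. At each pair it stops with probability $1-e^{-\boldsymbol\lambda^\top\mathbf s}$ and receives the label $\mathrm{sign}(f_{\boldsymbol\omega})$. If it never stops, it receives the label $+1$.

**Theorem 4.** *Let $\eta<1/2$, and let the distribution be $(\rho,\eta)$-separable with independent absence. Given $\rho$, $\eta$ and the missing ratios, Algorithm 1 uses at most $8\Lambda$ stages, $O(m^2\Lambda/\eta^2)$ samples, and $\mathrm{poly}(m,1/\eta)$ kernel evaluations and real arithmetic operations. Its expected error is at most $100\,\eta\Lambda/\rho$.*

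## 6 Conclusion

For fixed $\rho$, the factor by which the hinge loss can amplify the margin error $\eta$ takes three forms. It is bounded for complete data, it is $\exp(\Theta(\sqrt{\ln(1/\eta)}))$ under independent absence, and it is of order $1/\eta$ under dependent absence when $\rho<1/6$. Under independent absence, no admissible loss avoids the lower bound, while a cascade reduces the factor to $O(\ln(1/\eta))$.

The lower bounds concern one loss applied to all patterns, with regularization that vanishes relative to the sample size. They do not cover the iterative algorithms of [1], which rescale individual samples, or the further restriction in [1, Eq. (31)] to expansion coefficients shared by all channels. It remains open to determine the exact constant in Corollary 1, and to decide whether the factor $\Lambda$ in Theorem 4 can be removed.

---

# Appendix of "The Price of Convexity in Absent Multiple Kernel Learning"

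## 1 Summary

Section 2 proves the two lower bounds. Section 3 establishes two lemmas on independent absence. Sections 4 and 5 use them to prove Theorems 3 and 4.

## 2 Proofs of Theorems 1 and 2

Both constructions have finite support and share the following form. The label $y$ is uniform, and $\phi_p=y\mathbf v_p$, where $\mathbf v_p\in\mathbb R\times[0,\infty)$ and $(\mathbf v,\mathbf s)$ is independent of $y$. Write $w_p$ for the first coordinate of $\boldsymbol\omega_p$. Let $\mathcal A$ be the event that every observed $\mathbf v_p$ has second coordinate zero, and define

$$T(\mathbf w)=\mathbb E[yf\,1_{\mathcal A}].$$

This is a linear function of $\mathbf w$ alone, because $\mathbb E[y1_{\mathcal A}]=0$.

**Lemma 1.** *If $T$ is not identically zero, then for every admissible loss there is $\delta>0$ such that every $\delta$-minimizer has $T(\mathbf w)>0$.*

*Proof:* Let $\ell_\infty=\lim_{z\to\infty}\ell(z)$ and $R_0=\ell(0)\Pr[\mathcal A]+\ell_\infty\Pr[\mathcal A^c]$. Convexity and monotonicity give $R_\ell(f)\ge R_0+\ell'(0)T(\mathbf w)$. Thus $T(\mathbf w)\le0$ implies $R_\ell(f)\ge R_0$, and it suffices to show that $\inf R_\ell<R_0$.

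Take $b=0$ and first coordinates $t\mathbf w$, where $T(\mathbf w)>0$. The event $\mathcal A$ contributes $\ell(0)\Pr[\mathcal A]+t\ell'(0)T(\mathbf w)+o(t)$ to the risk. This is less than $\ell(0)\Pr[\mathcal A]$ for small $t>0$. Now send all second coordinates of $\boldsymbol\omega$ to $+\infty$. The contribution of $\mathcal A$ is unchanged, and that of $\mathcal A^c$ tends to $\ell_\infty\Pr[\mathcal A^c]$. □

### 2.1 Proof of Theorem 1

*The distribution.* Put $q=1-\varepsilon$ and $\alpha=\eta/(L+2)$. Choose $r\in(\rho,1)$ with $r^L<2\rho^L$. Let $B_1,\dots,B_L$ be consecutive blocks at the start of the list of channels, with

$$|B_k|=\lceil k\ln(1/\rho)/\ln(1/\varepsilon)\rceil.$$

Let $P_k$ be the probability that all channels in $B_1,\dots,B_k$ are absent, with $P_0=P_{-1}=1$. Then $P_k\le\rho^kP_{k-1}$ and $P_L\ge\varepsilon^L\rho^{L(L+1)/2}\ge\eta$. The blocks fit among the $m$ channels because $\varepsilon^m\le\alpha<P_L$.

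Define

$$\alpha_k=\alpha r^{1-k}\quad(1\le k\le L),\qquad\alpha_{L+1}=\tfrac12\alpha r^{-L},\qquad\pi_k=\alpha_k/P_{k-2}\quad(1\le k\le L+1).$$

These numbers satisfy

$$\pi_kP_{k-1}\le\alpha_k\rho^{k-1}\le\alpha, \tag{6}$$

and the last inequality is strict for $k=L+1$. Hence $\sum_k\pi_k\le(L+1)\alpha/P_L<1$.

Independently of $\mathbf s$ and $y$, draw state $k\in\{1,\dots,L+1\}$ with probability $\pi_k$, and state $0$ with the remaining probability. In state $0$, every channel has $\mathbf v_p=(r,\sqrt{1-r^2})$. In state $k\ge1$, with $B_0=B_{L+1}=\emptyset$, set

$$\mathbf v_p=\begin{cases}(r,\sqrt{1-r^2})&p\in B_1\cup\dots\cup B_{k-2},\\ (r,0)&p\in B_{k-1},\\ (-1,0)&p\in B_k,\\ (0,0)&\text{otherwise.}\end{cases}$$

*Separability.* Take $\boldsymbol\omega_p=(\zeta^p,0)$ and $b=0$, with $\zeta>0$ small. If the first observed channel $p$ has first coordinate $r$, then

$$yf-\rho N\ge\zeta^p\Big(r-\rho-\frac{2\zeta}{1-\zeta}\Big)>0.$$

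In state $k\ge1$, this condition fails only when $B_1,\dots,B_{k-1}$ are all absent. In state $0$, it fails only when all channels are absent. By (6), the margin error is at most $\sum_k\pi_kP_{k-1}+\varepsilon^m<(L+2)\alpha=\eta$.

*The minimizers.* In state $k\ge1$, the event $\mathcal A$ says that $B_1,\dots,B_{k-2}$ are absent. So state $k$ and $\mathcal A$ occur together with probability $\alpha_k$. On $\mathcal A$, a channel $p\in B_k$ is observed and nonzero only in states $k$ and $k+1$, and channels outside the blocks never are. The coefficient of $w_p$ in $T$ is therefore $q(r\alpha_{k+1}-\alpha_k)$. It vanishes for $k<L$, so

$$T(\mathbf w)=-\frac{q\alpha_L}{2}\sum_{p\in B_L}w_p .$$

By Lemma 1, for small $\delta$ every $\delta$-minimizer has $\sum_{p\in B_L}w_p<0$.

*Their error.* Let $X=\sum_{p\in B_L}(s_p-q)w_p$. Then $\mathbb EX=0$ and $\mathbb EX^2>0$. Since $\mathbb E(s_p-q)^4\le q\varepsilon$ and $3q\varepsilon\le1$, expanding the fourth power gives $\mathbb EX^4\le(\mathbb EX^2)^2/(q\varepsilon)$. By the Hölder and Cauchy–Schwarz inequalities,

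$$q\varepsilon\,\mathbb EX^2\le\frac{(\mathbb EX^2)^3}{\mathbb EX^4}\le(\mathbb E|X|)^2=4\big(\mathbb E[-X]_+\big)^2\le4\Pr[X<0]\,\mathbb EX^2.$$

Thus $\Pr[X<0]\ge q\varepsilon/4$.

In state $L+1$ and on $\mathcal A$, we have $yf=rX+rq\sum_{p\in B_L}w_p+yb$. This is negative when $X<0$ and $yb\le0$. The three events $\{\text{state }L+1\}\cap\mathcal A$, $\{X<0\}$ and $\{yb\le0\}$ are independent. Therefore

$$\Pr[yf<0]\ge\alpha_{L+1}\cdot\frac{q\varepsilon}{4}\cdot\frac12>\frac{q\varepsilon\,\alpha}{32\rho^L}.\qquad\square$$

*A fixed number of absent channels.* Suppose instead that a uniformly random set of $\mathrm{round}(\varepsilon m)$ channels is absent. Keep the same blocks and let $m\to\infty$. Let $Q_k$ be the probability that $B_1,\dots,B_{k-2}$ are absent and a given other channel is observed, and redefine $\pi_k=q\alpha_k/Q_k$. Then $T$ is unchanged. The numbers $\pi_k$ and the probabilities of the finitely many patterns on the blocks converge to their previous positive values. The bounds on $\sum_k\pi_k$, the margin error and the final error all hold with slack that is independent of the classifier. They therefore persist for large $m$.

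### 2.2 Proof of Theorem 2

Let $L=\lceil\log_2(1/\eta)\rceil$. The channels are the pairs $(k,i)$ with $1\le k\le L$ and $i\in\{1,2\}$, together with two channels $e_1,e_2$. Draw a state $j$ uniformly from $\{1,2\}$, and set

$$\mathbf v_{(k,i)}=\begin{cases}(-\frac23,0)&i=j,\\(1,0)&i\ne j,\end{cases}\qquad\mathbf v_{e_i}=\begin{cases}(0,0)&i=j,\\(0,1)&i\ne j.\end{cases}$$

Put $\beta_0=1/(3\cdot2^{L-1}-1)$, $\beta_k=2^k\beta_0$ for $k<L$, and $\beta_L=2^{L-1}\beta_0$. These numbers sum to one, with $\beta_0\le2^{-L}\le\eta$ and $\beta_L\ge1/3$.

To generate the pattern, independently draw a type $k\in\{0,\dots,L\}$ with probability $\beta_k$ and a uniform $i\in\{1,2\}$. The observed channels are $e_i$ and those of $(k,1),(k,2),(k+1,i)$ that exist.

Take $\boldsymbol\omega_{(k,i)}=(\zeta^k,0)$, $\boldsymbol\omega_{e_i}=0$ and $b=0$. On a pattern of type $k\ge1$,

$$yf-\rho N\ge\zeta^k\big(\tfrac13-2\rho-2\zeta\big)>0$$

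for small $\zeta>0$. So the margin error is at most $\beta_0\le\eta$.

Here $\mathcal A=\{i=j\}$. Each channel at level $k$ has coefficient $\frac14\beta_k(1-\frac23)-\frac14\cdot\frac23\beta_{k-1}$ in $T$. This is zero for $k<L$ and $-\beta_L/12$ for $k=L$. By Lemma 1, for small $\delta$ every $\delta$-minimizer has $w_{(L,1)}+w_{(L,2)}<0$.

Consider the two events on which the type is $L$ and $i=j=1$ or $i=j=2$. Each has probability $\beta_L/4$. The values of $yf-yb$ on them sum to $(w_{(L,1)}+w_{(L,2)})/3<0$, so one value is negative. Independently, $yb\le0$ with probability at least $1/2$. Hence $\Pr[yf<0]\ge\beta_L/8\ge1/24$. □

## 3 Two Lemmas on Independent Absence

Fix a classifier with $\Pr[yf\le\rho N]\le\eta$, and put $\sigma=\rho/3$. If $yf>\rho N$, then $|b|\le yf+N$, and so

$$\sigma(N+|b|)\le\tfrac\rho3(2N+yf)<yf.$$

We may therefore treat the bias as an always observed channel $0$, with $\phi_0=1$ and $\boldsymbol\omega_0=b$, at the cost of replacing $\rho$ by $\sigma$.

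Put $a_p=\|\boldsymbol\omega_p\|$ and ignore the channels with $a_p=0$. For the others, define

$$u_p=y\langle\boldsymbol\omega_p,\phi_p\rangle/a_p\in[-1,1].$$

Every linear combination of the variables $s_pu_p$ equals $yf'$ for some classifier $f'$ of the form (1).

Let $S=\{p:s_p=1,\ a_p>0\}$. For a set $I$ of channels, let $V(I)$ be the event that $\sum_{p\in I}a_p(u_p-\sigma)\le0$. We have shown that

$$\Pr[S=\emptyset]\le\Pr[V(S)]\le\eta. \tag{7}$$

For a set $D$ of channels, let $E_D$ be the event that $V(S\setminus A)$ holds for some $A\subseteq D$. The first lemma bounds the harm of deleting channels.

**Lemma 2.** *Assume independent absence. If $\varepsilon_p>0$ for all $p\in D$, and all $z_p\ge0$, then*

$$\mathbb E\Big[1_{E_D}\,e^{-\sum_ps_pz_p}\Big]\le\Pr[V(S)]\prod_{p\in D}\Big(1+\frac{q_p}{\varepsilon_p}e^{-z_p}\Big).$$

*Proof:* In the definition of $E_D$ we may require $A\subseteq S$. The left side is thus at most

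$$\sum_{A\subseteq D}e^{-\sum_{p\in A}z_p}\Pr[A\subseteq S,\ V(S\setminus A)].$$

The event $V(S\setminus A)$ is independent of $(s_p)_{p\in A}$. Hence

$$\Pr[A\subseteq S,\ V(S\setminus A)]=\Pr[A\cap S=\emptyset,\ V(S)]\prod_{p\in A}\frac{q_p}{\varepsilon_p}\le\Pr[V(S)]\prod_{p\in A}\frac{q_p}{\varepsilon_p}.$$

Summing over $A$ proves the claim. □

The second lemma bounds the size of a violation, given that one occurs. It is a standard first-passage argument of the kind used in [10].

**Lemma 3.** *Let the $s_p$ be independent Bernoulli variables, and let $H=\sum_ps_ph_p$ for constants $h_p\le2\lambda_p$ with $\lambda_p\ge0$. For every nondecreasing $\psi\ge0$,*

$$\mathbb E\big[1_{H>0}\,\psi(H)\big]\le\Pr[H>0]\;\mathbb E\,\psi\Big(2\max_p\lambda_p+2\sum_ps_p\lambda_p\Big).$$

*Proof:* List the indices with $h_p\le0$ first. Then $H>0$ exactly when some partial sum is positive. Let $J$ be the first index at which this happens. On $\{J=j\}$ we have $H\le2\max_p\lambda_p+2\sum_{p>j}s_p\lambda_p$, and this bound is independent of $\{J=j\}$. Apply $\psi$, take expectations, enlarge the sum to all $p$, and sum over $j$. □

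## 4 Proof of Theorem 3

*Step 1: the new classifier.* Put $d_p=\ln(1/\varepsilon_p)$ and $c_p=d_p/q_p$, both infinite if $\varepsilon_p=0$. Since $q_p\le\min(1,d_p)$, we have $c_p\ge\max(1,d_p)$. The function

$$M(t)=\sum_pq_p\min(ta_p,c_p)$$

is continuous and nondecreasing, with $M(0)=0$. Either it is unbounded, or it reaches the value $\sum_pd_p$, which is at least $\Lambda$ by (7).

Set

$$\nu=\lceil\log_4(32/\sigma)\rceil,\qquad\theta=\frac{\ln4}{\nu+3},\qquad L=\Big\lceil\sqrt{2\Lambda/\theta}\,\Big\rceil .$$

Choose $0=t_0\le\dots\le t_L$ with $M(t_k)=\min\{\Lambda,\theta k(k+1)/2\}$. For $1\le k\le L$, define

$$\lambda_{pk}=\min(t_ka_p,c_p)-\min(t_{k-1}a_p,c_p),\qquad\Delta_k=\sum_pq_p\lambda_{pk}.$$

Then $\Delta_k\le\theta k$ and $\sum_k\Delta_k=\Lambda$. Further define

$$N_k=\sum_ps_p\lambda_{pk},\qquad H_k=\sum_ps_p\lambda_{pk}(\sigma-u_p),\qquad W_k=\frac{4^{L-k+1}}{\sigma}.$$

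The new classifier $f'$ is given by

$$F=yf'=\sum_kW_k\sum_ps_p\lambda_{pk}u_p=\sum_kW_k(\sigma N_k-H_k).$$

Let $D_k=\{p:t_ka_p\ge c_p\}$. Every $p\in D_k$ has $\varepsilon_p>0$. Since

$$H_k=\int_{t_{k-1}}^{t_k}\ \sum_{p\in S:\ ta_p<c_p}a_p(\sigma-u_p)\,dt, \tag{8}$$

the inequality $H_k>0$ forces the integrand to be positive for some $t\le t_k$. Therefore $H_k>0$ implies $E_{D_k}$.

*Step 2: splitting the hinge loss.* Let $Y_j=\sum_{i=1}^j2^{j-i+1}N_i$, with $Y_j=0$ for $j\le0$. Comparing the coefficients of each $N_i$ gives

$$Y_L\le\frac\sigma2\sum_iW_iN_i,\qquad\sum_k4W_kY_{k-\nu}\le16\cdot4^{-\nu}\sum_iW_iN_i\le\frac\sigma2\sum_iW_iN_i .$$

Hence $1-F\le(1-Y_L)+\sum_kW_k(H_k-4Y_{k-\nu})$. The $k$-th term can be positive only if $H_k>0$. Using $[1-z]_+\le e^{-z}$ and $[z]_+\le2e^{z/4}$, we obtain

$$[1-F]_+\le e^{-Y_L}+2\sum_{k=1}^LW_k\,1_{H_k>0}\;e^{H_k/4}\,e^{-Y_{k-\nu}}. \tag{9}$$

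*Step 3: an inequality for one channel.* Let $\chi(\gamma)=\min(1,e^{1-\gamma})$, and note that $\sum_{l\ge1}\chi(2^l)<1/2$. For $\varepsilon_p>0$, the function

$$g_p(z)=\ln\Big(1+\frac{q_p}{\varepsilon_p}e^{-z}\Big)$$

is convex and decreasing, with $g_p(0)=d_p$. For $\gamma\ge1$, the bound $c_p\ge\max(1,d_p)$ gives

$$g_p(\gamma c_p)\le\frac{q_p}{\varepsilon_p}\,e^{-d_p}e^{1-\gamma}\le d_pe^{1-\gamma}.$$

Thus $g_p(\gamma c_p)\le d_p\chi(\gamma)$ for all $\gamma\ge0$.

The numbers $\lambda_{pi}/c_p$ sum over $i$ to at most one. Apply Jensen's inequality with these weights, placing the remaining weight at zero. For any $\gamma_1,\dots,\gamma_k\ge0$, this yields

$$g_p\Big(\sum_{i\le k}\gamma_i\lambda_{pi}\Big)\le d_p-\sum_{i\le k}q_p\lambda_{pi}\big(1-\chi(\gamma_i)\big). \tag{10}$$

*Step 4: the first term of (9).* Since $\ln\mathbb Ee^{-s_pz}=g_p(z)-d_p$, inequality (10) gives

$$\ln\mathbb E\exp\Big(-s_p\sum_i\gamma_i\lambda_{pi}\Big)\le-\sum_iq_p\lambda_{pi}\big(1-\chi(\gamma_i)\big).$$

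This also holds when $\varepsilon_p=0$, because $\gamma\ge1-\chi(\gamma)$. Take $\gamma_i=2^{L-i+1}$ and sum over $p$. By independence,

$$\mathbb Ee^{-Y_L}\le e^{-\Lambda+\theta L/2}\le4^L\eta. \tag{11}$$

*Step 5: the other terms of (9).* Fix $k$ and condition on $(\mathbf x,y)$. Reweighting the law of $\mathbf s$ by $e^{-Y_{k-\nu}}$ keeps its coordinates independent and does not increase their means. Apply Lemma 3 under this law, with $h_p=\lambda_{pk}(\sigma-u_p)\le2\lambda_{pk}$ and $\psi(z)=e^{z/4}$. Undoing the normalization and averaging over $(\mathbf x,y)$ gives

$$\mathbb E\big[1_{H_k>0}\,e^{H_k/4}e^{-Y_{k-\nu}}\big]\le\Gamma_k\,\mathbb E\big[1_{H_k>0}\,e^{-Y_{k-\nu}}\big],$$

where

$$\Gamma_k=e^{\max_p\lambda_{pk}/2}\prod_p\big(\varepsilon_p+q_pe^{\lambda_{pk}/2}\big).$$

If $q_p\ge1/2$, then $\lambda_{pk}/2\le q_p\lambda_{pk}\le\Delta_k$. If $q_p<1/2$, then $\lambda_{pk}\le c_p\le2\ln2$, so $e^{\lambda_{pk}/2}\le\min(2,1+\lambda_{pk})$. In both cases the $p$-th factor of the product is at most $e^{q_p\lambda_{pk}}$, and $e^{\lambda_{pk}/2}\le2e^{\Delta_k}$. Therefore $\Gamma_k\le2e^{2\Delta_k}\le2e^{2\theta k}$.

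Next write $Y_{k-\nu}=\sum_{i\le k}\gamma_iN_i$, where $\gamma_i=2^{k-\nu-i+1}$ for $i\le k-\nu$ and $\gamma_i=0$ otherwise. For $p\in D_k$ we have $\sum_{i\le k}q_p\lambda_{pi}=d_p$, so the right side of (10) equals $\sum_{i\le k}q_p\lambda_{pi}\chi(\gamma_i)$. By Step 1, Lemma 2 and (7),

$$\mathbb E\big[1_{H_k>0}\,e^{-Y_{k-\nu}}\big]\le\eta\exp\Big(\sum_{i\le k}\Delta_i\chi(\gamma_i)\Big)\le\eta\,e^{\theta k(\nu+1/2)} .$$

Since $e^{\theta(\nu+3)}=4$, the expected contribution of index $k$ to (9) is at most

$$4W_k\,\eta\,e^{\theta k(\nu+5/2)}=\frac{16}{\sigma}\,4^L\eta\,e^{-\theta k/2}. \tag{12}$$

*Step 6: summation.* By (9), (11), (12) and $\sum_{k\ge1}e^{-\theta k/2}\le2/\theta$,

$$\mathbb E[1-F]_+\le\Big(1+\frac{32}{\sigma\theta}\Big)4^L\eta.$$

We have $(\nu+3)\ln4\le\ln(24576/\rho)\le K$, so $1/\theta\le K/(\ln4)^2$. It follows that $4^L\le4e^{\sqrt{2K\Lambda}}$ and $32/(\sigma\theta)\le50K/\rho$. As $K/\rho\ge4$, this proves (4).

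*Step 7: other losses.* Let $\hat f$ be a $\delta$-minimizer of a $G$-Lipschitz admissible loss. For every real $z$, monotonicity, the Lipschitz property and convexity give

$$\ell(z+F)\le\ell(z+1)+G[1-F]_+\le\ell(z)-\big(\ell(0)-\ell(1)\big)1_{z\le0}+G[1-F]_+ .$$

Substituting $z=y\hat f$ and taking expectations yields

$$R_\ell(\hat f)-\delta\le R_\ell(\hat f+f')\le R_\ell(\hat f)-\big(\ell(0)-\ell(1)\big)R(\hat f)+GU.$$

Admissibility implies $\ell(0)>\ell(1)$, so rearranging completes the proof. □

## 5 Proof of Theorem 4

*The value of one stage.* Fix a stage, so that $Z=Z(\boldsymbol\mu)>2\eta$. Let $Q$ be the distribution with density $e^{-\boldsymbol\mu^\top\mathbf s}/Z$ relative to the original one. It has independent absence with observation probabilities $q_p^{\boldsymbol\mu}$. By (7),

$$Q[S=\emptyset]\le Q[V(S)]\le\eta/Z<1/2.$$

The union bound gives $\sum_{p:\,a_p>0}q_p^{\boldsymbol\mu}>1/2$. Hence there is $t>0$ such that $\lambda_p=\min(ta_p,1)$ satisfies $\sum_pq_p^{\boldsymbol\mu}\lambda_p=1/4$. Rescale each nonzero channel of the reference classifier to norm $\lambda_p$. This gives a feasible point of (5) with objective $Z\,\mathbb E_Q[H]_+$, where $H=\sum_ps_p\lambda_p(\sigma-u_p)$.

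The set $D=\{p:ta_p\ge1\}$ has $\sum_{p\in D}q_p^{\boldsymbol\mu}\le1/4$, so $\prod_{p\in D}(1-q_p^{\boldsymbol\mu})\ge3/4$. As in (8), $H>0$ implies $E_D$. Lemma 2, applied under $Q$ with all $z_p=0$, gives $Q[H>0]\le4\eta/(3Z)$. Lemma 3 with $\psi(z)=[z]_+$, applied conditionally on $(\mathbf x,y)$, gives $\mathbb E_Q[H]_+\le\frac52Q[H>0]$. The optimal value of (5) is therefore at most $10\eta/3$.

*Solving one stage.* We use the following standard bound [11, Theorem 14.8 and Section 14.4.1]. Suppose that a closed convex set has diameter at most $B$, and that a convex objective has unbiased stochastic subgradients of norm at most $G$. Then $n_0$ steps of averaged projected stochastic subgradient descent, with step size $B/(G\sqrt{n_0})$, have expected suboptimality at most $BG/\sqrt{n_0}$.

In (5) we may take $B=2\sqrt{2(m+1)}$ and $G=\sqrt{2(m+1)}$. The expected suboptimality is then at most $2\eta/3$. Conditionally on the earlier stages, the returned pair thus has expected objective at most $4\eta$.

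Starting from $\boldsymbol\omega=\mathbf 0$, every iterate is a kernel expansion over observed channels of training samples. A projection only rescales each $\boldsymbol\omega_p$. The new $\boldsymbol\lambda$ minimizes a separable convex piecewise quadratic function on $[0,1]^{m+1}$ under one linear constraint, and is found by sorting the breakpoints of the Lagrange multiplier. Each stage therefore takes polynomially many operations.

*The number of stages.* Since $1-e^{-\lambda}\ge\lambda/2$ on $[0,1]$, each stage multiplies $Z$ by

$$\prod_p\big(1-q_p^{\boldsymbol\mu}(1-e^{-\lambda_p})\big)\le e^{-1/8}.$$

There are consequently at most $\lceil8\ln(1/(2\eta))\rceil\le8\Lambda$ stages.

*The error.* A test sample reaches a stage with probability $e^{-\boldsymbol\mu^\top\mathbf s}$, and then stops there with probability at most $\boldsymbol\lambda^\top\mathbf s$. If $yf_{\boldsymbol\omega}\le0$, then

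$$\boldsymbol\lambda^\top\mathbf s\le[\sigma\boldsymbol\lambda^\top\mathbf s-yf_{\boldsymbol\omega}]_+/\sigma .$$

Each stage therefore contributes at most $4\eta/\sigma=12\eta/\rho$ to the expected error. The probability of never stopping is the final value of $Z$, which is at most $2\eta$. Since $\Lambda>1/2$, the total expected error is at most

$$96\,\eta\Lambda/\rho+2\eta\le100\,\eta\Lambda/\rho.\qquad\square$$
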